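# Regularized forward-backward splitting without continuity: the threshold is relative bound one

Claude

*Autonomous unpublished manuscript*

**Abstract** Anh and Hai proved that the regularized forward-backward method converges strongly for a solvable inclusion $0\in(A+B)u$ when $A$ and $A+B$ are maximally monotone and $B$ is Lipschitz continuous. Keeping their other assumptions on the operators, we replace Lipschitz continuity by the size condition $\|Bu\|\le\theta\|A^0u\|+M(1+\|u\|)$, where $A^0u$ is the least-norm element of $Au$. Thus $B$ may be discontinuous, unbounded and non-monotone. For $\theta<1$, the unrelaxed method with suitable nonincreasing parameters converges strongly. A backtracking variant converges strongly as soon as $\|Bu\|-\|A^0u\|$ is locally bounded above, which covers $\theta=1$ and every continuous $B:H\to H$. For strongly monotone sums in infinite dimension, we determine the optimal worst-case error of deterministic methods that make $N$ calls to $B$ and to the resolvents of $A$. It has order $N^{-1/2}$ for $\theta<1$ and order $N^{-1/3}$ for $\theta=1$, and it does not tend to zero for $\theta>1$.

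**Keywords** Monotone inclusion · Forward-backward method · Iterative regularization · Relatively bounded operator · Oracle complexity

## 1 Introduction

Let $H$ be a real Hilbert space. We study the structured monotone inclusion
$$\text{Find } u^*\in H \text{ such that } 0\in(A+B)u^*, \tag{SMI}$$
where $A,B:H\to2^H$ and $\operatorname{Dom}A\subset\operatorname{Dom}B$. Our standing assumptions are that $A$ and $S:=A+B$ are maximally monotone and that $\Omega:=\operatorname{Zer}S\ne\emptyset$. The operator $B$ need not be monotone. We access $A$ through its resolvents $J_{\lambda A}$, and $B$ through a fixed selection $b(u)\in Bu$, $u\in\operatorname{Dom}A$.

To single out a solution, we fix a $\gamma$-strongly monotone, Lipschitz continuous operator $F:H\to H$ and look for the unique point
$$u^\dagger\in\Omega\quad\text{with}\quad\langle Fu^\dagger,u^*-u^\dagger\rangle\ge0\quad\forall u^*\in\Omega. \tag{1}$$
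The regularized forward-backward method for this problem is
$$u_{k+1}=J_{\lambda_kA}\big(u_k-\lambda_k(b(u_k)+\alpha_kFu_k)\big). \tag{2}$$

Boţ, Grad, Meier and Staudigl [6] proved strong convergence of its continuous-time counterpart for co-coercive $B$ and $F=I$. Anh and Hai [2] showed that Lipschitz continuity of $B$ is enough, both for the dynamical system and for (2) with relaxation parameters. Recent work on last-iterate rates [9, 10] and on non-monotone splittings [19] retains the Lipschitz assumption.

Non-Lipschitz operators have been treated under other restrictions. For monotone $B$, with $A$ zero or a normal cone, iterative regularization under continuity or boundedness assumptions goes back to [4, 8, 18]. Tseng's line search [21] allows a continuous monotone $B$ under additional hypotheses and gives weak convergence. Implicit-explicit schemes for parabolic equations allow an unbounded $B$ when $A$ is linear and self-adjoint and $B$ satisfies a relative Lipschitz condition [1].

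We ask how far the assumption on $B$ can be weakened before forward evaluations become insufficient. The answer involves only the size of $B$ relative to $A$. Let $A^0u$ be the least-norm element of $Au$, and consider the following conditions.

- **(D$_\theta$)** There is $M>0$ such that $\|b(u)\|\le\theta\|A^0u\|+M(1+\|u\|)$ for all $u\in\operatorname{Dom}A$.
- **(D$_{\rm loc}$)** Every point of $\overline{\operatorname{Dom}A}$ has a neighborhood $U$ such that $\|b(u)\|-\|A^0u\|$ is bounded above on $U\cap\operatorname{Dom}A$.

A Lipschitz operator satisfies (D$_0$). Condition (D$_{\rm loc}$) follows from (D$_1$), and it holds for every locally bounded $B:H\to H$, whatever its growth. We prove the following.

1. Under (D$_\theta$) with $\theta<1$, method (2) converges strongly for nonincreasing parameters with $\alpha_k\to0$, $\lambda_k/\alpha_k\to0$ and $\sum\lambda_k\alpha_k=\infty$ (Theorem 3.1). This fails for $\theta=1$ (Example 4.2).
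2. Under (D$_{\rm loc}$), a variant with backtracking and a slightly longer backward step converges strongly. It uses no constants of the problem (Theorem 3.2).
3. On a normalized class of strongly monotone problems satisfying (D$_\theta$) in infinite dimension, the best worst-case error of a deterministic method with $N$ calls has order $N^{-1/2}$ for $\theta<1$ and $N^{-1/3}$ for $\theta=1$. It is bounded away from zero for $\theta>1$. Forward-backward steps attain the two rates (Theorems 3.3 and 3.4).

Relative bounds are classical in perturbation theory. For maximally monotone $A$ and $B$, a bound $\theta<1$ makes the sum maximal [13, 15], and the linear case $\theta=1$ is treated in [11, 22]. Our results show that the same constant governs splitting methods.

We borrow several ideas. We read the iteration in backward-forward order, as in [3], and observe that a relative bound then yields the relative error criterion of Solodov and Svaiter [20], up to an additive term. The proof that backtracking does not stall is inspired by Kobayashi's continuation argument [16]. The lower bounds use the resisting oracle technique of [17], where the order $N^{-1/2}$ for bounded subgradients is classical.

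Section 2 collects known facts. Section 3 contains the convergence theorems and the complexity bounds, and Section 4 gives three examples.

## 2 Preliminaries

We refer to [5] for monotone operator theory. The resolvent $J_{\mu A}=(I+\mu A)^{-1}$ is nonexpansive, and $x=J_{\mu A}(x+\mu A^0x)$ for $x\in\operatorname{Dom}A$. Hence
$$\|J_{\mu A}w-x\|\le\|w-x\|+\mu\|A^0x\|\qquad\forall w\in H,\ x\in\operatorname{Dom}A. \tag{3}$$
Let $P$ be the projection onto the closed convex set $\overline{\operatorname{Dom}A}$. It is known that $J_{\mu A}z\to Pz$ as $\mu\downarrow0$. By nonexpansiveness,
$$z_k\to z,\quad\mu_k\to0\quad\Longrightarrow\quad J_{\mu_kA}z_k\to Pz. \tag{4}$$

The operator $S$ is $\rho$-strongly pseudomonotone if, for all $(x,y),(u,s)\in\operatorname{Graph}S$, the inequality $\langle y,u-x\rangle\ge0$ implies $\langle s,u-x\rangle\ge\rho\|u-x\|^2$. Every $\rho$-strongly monotone operator has this property.

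The next lemma goes back to Browder [7]. See also [2, Lemma 3.1], whose proof uses $A$ and $B$ only through the maximally monotone sum.

**Lemma 2.1** *For every $\beta>0$, the operator $S+\beta F$ has a unique zero $u_\beta$, and $u_\beta\to u^\dagger$ strongly as $\beta\downarrow0$.*

Given a positive sequence $\{\zeta_k\}$, we call a nonnegative sequence *negligible* if it is bounded by the sum of a nonnegative $o(\zeta_k)$ sequence and a nonnegative summable sequence.

**Lemma 2.2** [23] *Let $\zeta_k\to0$, $\sum\zeta_k=\infty$, and let $\{\nu_k\}$ be negligible. If $V_k\ge0$ and $V_{k+1}\le(1-\gamma\zeta_k)V_k+\nu_k$ for all large $k$, then $V_k\to0$.*

## 3 The regularized forward-backward method with a relatively bounded operator

### 3.1 One-step estimates

We allow the backward and forward step sizes to differ. Given $w_0\in H$, $\mu_k\ge\lambda_k>0$ and $\alpha_k\ge0$, let
$$u_k=J_{\mu_kA}w_k,\qquad w_{k+1}=u_k-\lambda_k\big(b(u_k)+\alpha_kFu_k\big). \tag{5}$$
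Method (2) corresponds to $\mu_k=\lambda_{k-1}$. With $a_k:=(w_k-u_k)/\mu_k\in Au_k$, we have
$$w_k-w_{k+1}=\lambda_k\big(a_k+b(u_k)\big)+(\mu_k-\lambda_k)a_k+\lambda_k\alpha_kFu_k. \tag{6}$$
All operators in (6) are evaluated at the same point $u_k$, which is why no continuity of $B$ will be needed. We only have to compare the forward move with the backward move:
$$\|w_{k+1}-u_k\|^2\le(1-\sigma_k)\|w_k-u_k\|^2+e_k,\qquad\sigma_k\in(0,1],\quad e_k\ge0. \tag{7}$$

**Lemma 3.1** *If $\|b(u_k)+\alpha_kFu_k\|\le\theta\|A^0u_k\|+C$ and $\theta\lambda_k\le(1-\sigma_k)\mu_k$, then (7) holds with $e_k=C^2\lambda_k^2/\sigma_k$.*

*Proof* Since $\|A^0u_k\|\le\|w_k-u_k\|/\mu_k$, we have
$$\|w_{k+1}-u_k\|\le(1-\sigma_k)\|w_k-u_k\|+\sigma_k\frac{C\lambda_k}{\sigma_k}.$$
Convexity of the square gives the claim. □

**Lemma 3.2** *Assume (7). Let $x,g\in H$ and $0\le m\le\sigma_k/4$ satisfy $\langle w_k-w_{k+1}-g,u_k-x\rangle\ge m\|u_k-x\|^2$. Then*
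$$\|w_{k+1}-x\|^2+\frac{\sigma_k}4\|w_k-u_k\|^2\le(1-m)\|w_k-x\|^2-2\langle g,w_k-x\rangle+\frac{4\|g\|^2}{\sigma_k}+e_k. \tag{8}$$

*Proof* Put $d=\|w_k-u_k\|$. Expanding the squares around $u_k$, as in [20], gives
$$\begin{aligned}\|w_{k+1}-x\|^2-\|w_k-x\|^2&=\|w_{k+1}-u_k\|^2-d^2-2\langle w_k-w_{k+1},u_k-x\rangle\\&\le e_k-\sigma_kd^2-2\langle g,u_k-x\rangle-2m\|u_k-x\|^2.\end{aligned}$$
Now insert the two inequalities
$$-2\langle g,u_k-x\rangle\le-2\langle g,w_k-x\rangle+\frac{\sigma_k}4d^2+\frac{4\|g\|^2}{\sigma_k},$$
$$-2m\|u_k-x\|^2\le-m\|w_k-x\|^2+2md^2,$$
and use $2m\le\sigma_k/2$. □

The third estimate compares (5) with an exact proximal point sequence.

**Lemma 3.3** *Let $R$ be maximally monotone. Suppose that, for all $k\ge j$, we have $w_k-w_{k+1}\in\lambda_kRu_k$ and (7) holds with $\sigma_k=\sigma$. Let $(x_j,y)\in\operatorname{Graph}R$ and $x_{k+1}=J_{\lambda_kR}x_k$. Then, for $k\ge j$, we have $\|x_{k+1}-x_k\|\le\lambda_k\|y\|$ and*
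$$\|w_{k+1}-x_{k+1}\|^2+\frac\sigma4\|w_k-u_k\|^2\le\|w_k-x_k\|^2+\frac{4\lambda_k^2\|y\|^2}\sigma+e_k. \tag{9}$$

*Proof* Put $y_j=y$ and $y_{k+1}=(x_k-x_{k+1})/\lambda_k\in Rx_{k+1}$. Monotonicity gives $\langle y_k-y_{k+1},y_{k+1}\rangle\ge0$, so $\|y_{k+1}\|\le\|y_k\|\le\|y\|$.

By monotonicity again, Lemma 3.2 applies with $x=x_{k+1}$, $g=x_k-x_{k+1}$ and $m=0$. It yields (9), because
$$\|w_k-x_{k+1}\|^2-2\langle g,w_k-x_{k+1}\rangle=\|w_k-x_k\|^2-\|g\|^2.\qquad\square$$

### 3.2 Strong convergence with prescribed parameters

From now on $\zeta_k:=\lambda_k\alpha_k$. Both strong convergence theorems rest on the following criterion.

**Lemma 3.4** *Let (5) satisfy (7) with $e_k=\varepsilon_k(1+\|u_k\|^2)$, and assume that*

- (A1) *$\{\alpha_k\}$ is positive and nonincreasing, $\alpha_k\to0$ and $\mu_k\to0$;*
- (A2) *$\sum\zeta_k=\infty$ and $\zeta_k/\sigma_k\to0$;*
- (A3) *$\nu_k:=\varepsilon_k+(\mu_k-\lambda_k)+\mu_k^2/\sigma_k$ is negligible.*

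*Then $w_k\to u^\dagger$ and $u_k\to u^\dagger$ strongly.*

*Proof* Fix $(x,y)\in\operatorname{Graph}S$, so that $x\in\operatorname{Dom}A$, and put
$$g_k=\lambda_k(y+\alpha_kFx)+(\mu_k-\lambda_k)A^0x.$$
By (6), the monotonicity of $S$ and $A$, and the strong monotonicity of $F$,
$$\langle w_k-w_{k+1}-g_k,u_k-x\rangle\ge\gamma\zeta_k\|u_k-x\|^2.$$
By (A2), Lemma 3.2 applies with $m=\gamma\zeta_k$ for large $k$. We have $\|g_k\|=O(\mu_k)$, and (3) gives $1+\|u_k\|^2=O(1+\|w_k-x\|^2)$. Hence, for large $k$,
$$\|w_{k+1}-x\|^2\le(1-\gamma\zeta_k)\|w_k-x\|^2-2\lambda_k\langle y+\alpha_kFx,w_k-x\rangle+C_{x,y}\nu_k\big(1+\|w_k-x\|^2\big). \tag{10}$$

We first show that $V_k:=\|w_k-u^\dagger\|^2$ is bounded. Take $(x,y)=(u^\dagger,0)$ in (10), and use (A3) together with $2\|Fu^\dagger\|\sqrt{V_k}\le\gamma V_k/2+2\|Fu^\dagger\|^2/\gamma$. For large $k$ we obtain
$$V_{k+1}\le(1-\gamma\zeta_k/4)V_k+C_1\zeta_k+s_k(1+V_k),$$
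where $s_k\ge0$ is summable. Then $\bar V_k:=\max\{V_k,1,4C_1/\gamma\}$ satisfies $\bar V_{k+1}\le(1+2s_k)\bar V_k$, so it is bounded.

Let $\eta>0$. By Lemma 2.1 and the boundedness of $\{w_k\}$, we can fix $\beta>0$ such that
$$\langle Fu_\beta,w_k-u_\beta\rangle-\langle Fu^\dagger,w_k-u^\dagger\rangle\le\eta\qquad\forall k.$$
Put $W_k=\|w_k-u_\beta\|^2$. Inequality (10) at $(u^\dagger,0)$ and at $(u_\beta,-\beta Fu_\beta)$ gives
$$\begin{aligned}V_{k+1}&\le(1-\gamma\zeta_k)V_k-2\zeta_k\langle Fu^\dagger,w_k-u^\dagger\rangle+O(\nu_k),\\W_{k+1}&\le W_k+2\beta\lambda_k\langle Fu_\beta,w_k-u_\beta\rangle+O(\zeta_k+\nu_k).\end{aligned}$$
Multiply the second line by $\alpha_k/\beta$ and add it to the first. Since $\alpha_{k+1}\le\alpha_k$ and $W_k$ is bounded, the Lyapunov function $\Phi_k:=V_k+\alpha_kW_k/\beta$ satisfies
$$\Phi_{k+1}\le(1-\gamma\zeta_k)\Phi_k+2\eta\zeta_k+O(\alpha_k\zeta_k+\nu_k).$$
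Lemma 2.2, applied to $\max\{\Phi_k-2\eta/\gamma,0\}$, shows that $\limsup V_k\le2\eta/\gamma$. As $\eta$ is arbitrary, $w_k\to u^\dagger$. By (3), $u_k\to u^\dagger$ as well. □

**Theorem 3.1** *Assume (D$_\theta$) with $0\le\theta<1$. Let $\{\lambda_k\}$ and $\{\alpha_k\}$ be positive nonincreasing sequences such that*
$$\alpha_k\to0,\qquad\lambda_k/\alpha_k\to0,\qquad\sum\lambda_k\alpha_k=\infty.$$
*Then, for every $u_0\in\operatorname{Dom}A$, the iterates (2) converge strongly to $u^\dagger$.*

*Proof* For $k\ge1$, write (2) in the form (5) with $\mu_k=\lambda_{k-1}\ge\lambda_k$. Since $F$ has linear growth, Lemma 3.1 gives (7) with $\sigma_k=1-\theta$ and $e_k=\varepsilon_k(1+\|u_k\|^2)$, where $\varepsilon_k=O(\lambda_k^2)=o(\zeta_k)$.

The differences $\mu_k-\lambda_k$ are summable by telescoping, and $\mu_k^2\le2\lambda_k^2+2(\mu_k-\lambda_k)^2$. Thus (A3) holds. Conditions (A1) and (A2) are immediate, and Lemma 3.4 applies. □

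**Remark 3.1** One may take $\lambda_k=(k+1)^{-p}$ and $\alpha_k=(k+1)^{-q}$ with $0<q<p$ and $p+q\le1$. This includes the choices in [2, Remark 3.3]. Monotonicity of the parameters takes the place of the condition on $|\alpha_{k+1}-\alpha_k|$ in [2, Theorem 3.3].

The same estimates show that forward-backward steps discretize the dynamical system governed by $S$. For Lipschitz $B$, compare [14].

**Corollary 3.1** *Assume (D$_\theta$) with $0\le\theta<1$. Let $u_0\in\operatorname{Dom}A$, and let $v$ solve $\dot v+Sv\ni0$, $v(0)=u_0$. For every $T>0$ there is $C$ such that, for all $\lambda\in(0,1]$, the iterates $u_{k+1}=J_{\lambda A}(u_k-\lambda b(u_k))$ satisfy $\|u_k-v(k\lambda)\|\le C\sqrt\lambda$ whenever $k\lambda\le T$.*

*Proof* This is (5) with $\mu_k=\lambda_k=\lambda$, $\alpha_k=0$ and $w_0=u_0+\lambda A^0u_0$. Fix $y\in Su_0$, and put $x_k=J_{\lambda S}^ku_0$ and $W_k=\|w_k-x_k\|^2$. For $k\lambda\le T$,
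$$\|u_k-u_0\|\le\|w_k-w_0\|\le\sqrt{W_k}+T\|y\|+\|A^0u_0\|.$$
Lemmas 3.1 and 3.3 therefore give
$$1+W_{k+1}+\frac{1-\theta}4\|w_k-u_k\|^2\le(1+C_1\lambda^2)(1+W_k).$$
Since $W_0=O(\lambda^2)$, both $W_k$ and $\|w_k-u_k\|^2$ are $O(\lambda)$. The Crandall–Liggett estimate $\|x_k-v(k\lambda)\|\le2\lambda\sqrt k\,\|y\|$ from [12] completes the proof. □

### 3.3 Strong convergence under the local condition

Under (D$_{\rm loc}$) no bound on $B$ is available in advance, even on bounded sets. We enforce (7) by backtracking.

**Algorithm 3.1** Choose $w_0\in H$ and $q\in(0,1]$, and set $t_0=0$, $\lambda_{-1}=1$. For $k=0,1,\dots$:

1. Put $\alpha_k=(1+\lfloor t_k\rfloor)^{-q}$, $\delta_k=\alpha_k^2$ and $\lambda=\min\{\lambda_{k-1},\delta_k^2\}$.
2. Compute $u=J_{(1+\delta_k)\lambda A}w_k$ and $w=u-\lambda(b(u)+\alpha_kFu)$.
3. If
$$\|w-u\|^2\le\frac{\|w_k-u\|^2}{1+\delta_k}+\delta_k\lambda, \tag{11}$$
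set $\lambda_k=\lambda$, $u_k=u$, $w_{k+1}=w$ and $t_{k+1}=t_k+\lambda_k$. Otherwise halve $\lambda$ and return to step 2.

**Theorem 3.2** *Assume (D$_{\rm loc}$). Then Algorithm 3.1 is well defined and $u_k\to u^\dagger$ strongly. The total number of rejected trials in the first $k$ iterations is $O(\log k)$.*

*Proof* The accepted steps have the form (5) with $\mu_k=(1+\delta_k)\lambda_k$. Test (11) is (7) with $\sigma_k=\delta_k/(1+\delta_k)\ge\delta_k/2$ and $e_k=\delta_k\lambda_k$.

*Step 1: each search terminates.* By (D$_{\rm loc}$), every point of $\overline{\operatorname{Dom}A}$ has a neighborhood $U$ and a constant $C\ge1$ such that $\|b(u)\|+\|Fu\|\le\|A^0u\|+C$ on $U\cap\operatorname{Dom}A$. By Lemma 3.1 with $\theta=1$,
$$\text{a trial with } u\in U \text{ and } \lambda\le\delta_k^2/(2C^2) \text{ is accepted.} \tag{12}$$
For fixed $k$, the trial points tend to $Pw_k$ as $\lambda\to0$. So the search terminates.

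*Step 2: $t_k\to\infty$.* Suppose instead that $\sum\lambda_k<\infty$. Then $\alpha_k$, $\delta_k$ and $\sigma_k$ equal constants $\alpha$, $\delta$ and $\sigma$ for $k\ge k_0$. Let $R$ be a maximally monotone extension of the monotone operator $S+\delta A+\alpha F$. By (6),
$$r_k:=(w_k-w_{k+1})/\lambda_k\in Ru_k\qquad(k\ge k_0).$$
We claim that $\{w_k\}$ converges strongly. Put $d_k=\|w_k-u_k\|$ and $\tau_j=\sum_{k\ge j}\lambda_k$. For $j\ge k_0$, apply Lemma 3.3 with $(x_j,y)=(u_j,r_j)$. The steps are nonincreasing, so $\sum_{k\ge j}\lambda_k^2\le\lambda_j\tau_j$. Summing (9) shows that both $\sup_{k\ge j}\|w_k-x_k\|^2$ and $\frac\sigma4\sum_{k\ge j}d_k^2$ are at most
$$E_j:=d_j^2+\delta\tau_j+\frac4\sigma\tau_j\lambda_j\|r_j\|^2.$$
The comparison sequence $\{x_k\}$ has finite length, so it converges. Consequently,
$$\limsup_{k,l\to\infty}\|w_k-w_l\|\le2\sqrt{E_j}\qquad\forall j\ge k_0.$$

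It remains to see that $\liminf E_j=0$. We have just shown that $\sum d_k^2<\infty$, and (11) gives $\lambda_k^2\|r_k\|^2\le4d_k^2+2\delta\lambda_k$. Hence
$$\sum_j\frac{\lambda_j}{\tau_j}\cdot\tau_j\lambda_j\|r_j\|^2<\infty.$$
On the other hand, $\sum_j\lambda_j/\tau_j=\infty$, because every tail of this series is at least $1$. Therefore $\liminf\tau_j\lambda_j\|r_j\|^2=0$. Since $d_j\to0$ and $\tau_j\to0$, the claim follows. Let $\bar w$ be the limit of $\{w_k\}$.

As $\lambda_k\to0$, the first trial at iteration $k$ is eventually $\lambda_{k-1}$, and the trial $2\lambda_k$ must be rejected for infinitely many $k$. By (4), the corresponding points $J_{2(1+\delta)\lambda_kA}w_k$ converge to $P\bar w$. This contradicts (12) at $P\bar w$.

*Step 3: convergence.* By Step 2, $\alpha_k\downarrow0$ and
$$\sum\zeta_k\ge\int_0^\infty(1+t)^{-q}\,dt=\infty.$$
Since $\lambda_k\le\delta_k^2$, we have $\mu_k\to0$ and $\zeta_k/\sigma_k\le2\alpha_k\delta_k\to0$. With $\varepsilon_k=\delta_k\lambda_k$,
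$$\nu_k\le2\delta_k\lambda_k+8\lambda_k^2/\delta_k\le10\alpha_k\zeta_k.$$
Lemma 3.4 gives $w_k\to u^\dagger$ and $u_k\to u^\dagger$.

*Step 4: the number of rejections.* By (3), all trial points of iteration $k$ tend to $u^\dagger$ as $k\to\infty$. Applying (12) at $u^\dagger$ gives $\lambda_k\ge\min\{\lambda_{k-1},\delta_k^2/(4C^2)\}$ for large $k$. Since $\delta_k$ is nonincreasing and $t_k\le k$, there is $c>0$ with $\lambda_k\ge c\delta_k^2\ge c(1+k)^{-4}$ for all $k$. The number of halvings up to iteration $k$ is at most $\log_2(1/\lambda_k)$, which is $O(\log k)$. □

### 3.4 Convergence estimates and their optimality

As in [2, Corollary 3.1], we obtain rates when the sum is strongly pseudomonotone. Then $\Omega=\{u^\dagger\}$ and no regularization is needed.

**Theorem 3.3** *Assume (D$_\theta$) with $\theta\ge0$, and let $S$ be $\rho$-strongly pseudomonotone. In (5) take $\alpha_k=0$ and*
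$$\lambda_k=\frac8{\rho(k+k_0)},\qquad\mu_k=\begin{cases}\lambda_k,&\theta<1,\\\theta\big(1+(k+k_0)^{-1/3}\big)\lambda_k,&\theta\ge1,\end{cases}$$
*where $k_0$ is sufficiently large in terms of $\theta$, $M$ and $\rho$. Put $G=\|A^0u^\dagger\|$. Then*
$$\|u_k-u^\dagger\|\le\begin{cases}C(k+1)^{-1/2},&\theta<1,\\C(k+1)^{-1/3}+5(\theta-1)G/\rho,&\theta\ge1.\end{cases}$$
*The constant $C$ depends only on $\theta,M,\rho,k_0$ and on upper bounds for $\|w_0\|$, $\|u^\dagger\|$ and $G$.*

*Proof* Write $s=k+k_0$, $V_k=\|w_k-u^\dagger\|^2$ and $\sigma_k=1-\theta\lambda_k/\mu_k$. Then $\sigma_k=1-\theta$ if $\theta<1$, and $\sigma_k\ge s^{-1/3}/2$ otherwise. Choose $k_0$ so that
$$\lambda_k/\sigma_k\le\min\{1/(4\rho),\ \rho/(8M^2)\}\qquad\forall k.$$
By (3), $(1+\|u_k\|)^2\le2V_k+2(1+\|u^\dagger\|+\mu_kG)^2$. So Lemma 3.1 gives (7) with
$$e_k\le\rho\lambda_kV_k/4+C_1\lambda_k^2/\sigma_k.$$

Strong pseudomonotonicity and $0\in Su^\dagger$ give $\langle a_k+b(u_k),u_k-u^\dagger\rangle\ge\rho\|u_k-u^\dagger\|^2$. By (6) and the monotonicity of $A$, Lemma 3.2 applies with $x=u^\dagger$, $m=\rho\lambda_k$ and $g=(\mu_k-\lambda_k)A^0u^\dagger$. Using $2\|g\|\sqrt{V_k}\le mV_k/2+2\|g\|^2/m$ and $4/\sigma_k\le1/m$, we get
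$$V_{k+1}\le\Big(1-\frac2s\Big)V_k+\frac{24G^2}{\rho^2s}\Big(\frac{\mu_k}{\lambda_k}-1\Big)^2+\frac{C_1\lambda_k^2}{\sigma_k}\le\Big(1-\frac2s\Big)V_k+\frac{2E}s+\frac{C_2}{s^{1+r}}.$$
Here $E=0$ and $r=1$ if $\theta<1$, while $E=24(\theta-1)^2G^2/\rho^2$ and $r=2/3$ if $\theta\ge1$.

Since $(s+1)^{-r}\ge s^{-r}(1-1/s)$, induction gives $V_k\le E+C_3s^{-r}$ with $C_3=\max\{C_2,k_0^rV_0\}$. Now use (3). □

We next show that no deterministic method improves these orders. Let $\mathcal P_\theta$ be the class of pairs $(A,B)$ that satisfy the standing assumptions and the following normalization:

- $B$ is single-valued and satisfies (D$_\theta$) with $M=2$;
- $A+B$ is $1$-strongly monotone;
- $\|u^\dagger\|\le1$ and $\|A^0u^\dagger\|\le1$.

A *call* returns either $J_{\mu A}z$ or $Bz$, for $z\in H$ and $\mu>0$ chosen by the method. A deterministic method chooses each call, and its final output, as an arbitrary function of the previous answers. Let $\mathcal E_\theta(N)$ be the infimum, over such methods with $N$ calls, of the supremum over $\mathcal P_\theta$ of the distance from the output to $u^\dagger$.

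**Theorem 3.4** *Let $\dim H=\infty$. There are constants $C_\theta$ such that, for all $N\ge1$,*
$$\begin{aligned}\tfrac15N^{-1/2}&\le\mathcal E_\theta(N)\le C_\theta N^{-1/2}&&\text{if }0\le\theta<1,\\\tfrac1{10}N^{-1/3}&\le\mathcal E_\theta(N)\le C_\theta N^{-1/3}&&\text{if }\theta=1,\\\tfrac15\min\{1,\theta-1\}&\le\mathcal E_\theta(N)\le5(\theta-1)+C_\theta N^{-1/3}&&\text{if }\theta>1.\end{aligned}$$

*Proof* The upper bounds follow from Theorem 3.3 with $w_0=0$, since $u_k$ costs $2k+1$ calls. For the lower bounds we construct problems in which $A$ transports a decreasing profile to the left, while $A+B$ transports it to the right.

*Step 1: the operators.* Let $X=\ell^2(\mathbb Z)$. Fix integers $n\ge N$ and $l\ge1$, and reals $c>0$ and $\Lambda\ge0$. For $x\in X$, put $\hat x_i=x_i+c$ if $i\le0$ and $\hat x_i=x_i$ if $i>0$. Define
$$d(x)_i=\hat x_{i-1}-\hat x_i,\qquad D(x)_i=\hat x_i-\hat x_{i+l}=\sum_{j=i+1}^{i+l}d(x)_j.$$
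The maps $-d$ and $D$ are continuous and affine on $X$. They are monotone, since the linear part of each is the identity minus a shift. Let $Q$ be the closed convex set of all $x$ for which $\hat x$ is nonincreasing, and let $N_Q$ be its normal cone operator. Set
$$A=N_Q+\Lambda D,\qquad B=I-nd-\Lambda D.$$
Then $A$ and $A+B=N_Q+I-nd$ are maximally monotone, and the sum is $1$-strongly monotone. Its zero is
$$x^\dagger_i=0\quad(i\le0),\qquad x_i^\dagger=c\Big(\frac n{n+1}\Big)^i\quad(i\ge1),$$
because $x^\dagger\in Q$ and $x^\dagger=nd(x^\dagger)$. We have $\|x^\dagger\|^2=c^2n^2/(2n+1)$.

If $x\in Q$, then $x-D(x)\in Q$, since its profile is the shifted sequence $(\hat x_{i+l})_i$. Hence $\langle v,D(x)\rangle\ge0$ for all $v\in N_Qx$, and so $A^0x=\Lambda D(x)$. Using also $\|D(x)\|\le l\|d(x)\|$, we obtain
$$c\sqrt{n/3}\le\|x^\dagger\|\le c\sqrt n,\qquad\|A^0x^\dagger\|\le\Lambda lc/\sqrt n. \tag{13}$$

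*Step 2: the relative bound.* Fix $x\in Q$ and write $d=d(x)$, $D=D(x)$. The entries of $d$ are nonnegative and sum to $c$. Thus $\|d\|\le c$ and $\|D\|^2\ge l\|d\|^2$, so $\|d\|^2\le c\|D\|/\sqrt l$.

For $1\le m\le l$, monotonicity of $\hat x$ gives $D_i\le D_{i-m}+D_{i-m+l}$. Summing over $m$ involves $2l$ distinct entries of $D$, so $lD_i\le\sqrt{2l}\,\|D\|$. Therefore $\langle d,D\rangle\le c\sqrt{2/l}\,\|D\|$. Since $2\sqrt2+1\le4$, expanding $\|D+d\|^2$ yields
$$\|D+d\|\le\|D\|+2c/\sqrt l. \tag{14}$$
Choose the parameters as follows, with $\eta=\min\{1,\theta-1\}$ in the last row.

| Case | $l$ | $n$ | $\Lambda$ | $c$ | $c\sqrt n$ |
|---|---|---|---|---|---|
| $\theta<1$ | $1$ | $N$ | $0$ | $1/n$ | $N^{-1/2}$ |
| $\theta=1$ | $\lceil N^{1/3}\rceil$ | $l^3$ | $n$ | $l^{-5/2}$ | $1/l\ge\frac12N^{-1/3}$ |
| $\theta>1$ | $1$ | $N$ | $n/\eta$ | $\eta/\sqrt n$ | $\eta$ |

The norm $\|Bx-x\|=\|nd+\Lambda D\|$ is at most $1$ in the first case. In the second case it is at most $\|A^0x\|+2$, by (14). In the third case it is at most $(1+\eta)\|A^0x\|$, since $\|D\|=\|d\|$. Together with (13), this gives in every case
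$$\|Bx-x\|\le\theta\|A^0x\|+2\quad(x\in Q),\qquad\|x^\dagger\|\le1,\qquad\|A^0x^\dagger\|\le1. \tag{15}$$

*Step 3: a call reveals at most one coordinate.* For $k\ge0$, let $X_k=\{x\in X:x_i=0\text{ for }i>k\}$, and let $P_k$ be the orthogonal projection onto $X_k$. The definitions give $D(X_k)\subset X_k$, $B(X_k)\subset X_{k+1}$ and $P_kQ\subset Q$.

We claim that $J_{\mu A}X_k\subset X_k$. Given $w\in X_k$, let $x$ solve the variational inequality on $Q\cap X_k$ for the strongly monotone Lipschitz map $T=I+\mu\Lambda D-w$. Since $Tx\in X_k$,
$$\langle Tx,v-x\rangle=\langle Tx,P_kv-x\rangle\ge0\qquad\forall v\in Q.$$
Thus $x=J_{\mu A}w$, which proves the claim. Moreover, since $N\le n$,
$$\operatorname{dist}(x^\dagger,X_N)=\Big(\frac n{n+1}\Big)^N\|x^\dagger\|\ge\frac{c\sqrt n}{e\sqrt3}\ge\frac{c\sqrt n}5. \tag{16}$$

*Step 4: arbitrary methods.* An orthonormal family $(v_i)_{i\in\mathbb Z}$ in $H$ defines an isometry $U:X\to H$ by $Ux=\sum x_iv_i$. Put
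$$A_U=UAU^*,\qquad B_U=I+U(B-I)U^*.$$
These operators are copies of $A$ and $B$ on the range of $U$, and they act as $0$ and $I$ on its orthogonal complement. By (15), the pair belongs to $\mathcal P_\theta$. Its solution is $Ux^\dagger$, and $J_{\mu A_U}=I+U(J_{\mu A}-I)U^*$.

Given a method, we build $U$ as the method runs. First choose orthonormal vectors $v_i$, $i\le0$, with infinite-dimensional orthogonal complement. When the $k$th call is made, at a point $z_k$, choose a unit vector $v_k$ orthogonal to $z_1,\dots,z_k$ and to all $v_i$ with $i<k$.

Later vectors will also be orthogonal to $z_k$. So $U^*z_k$ is already determined and lies in $X_{k-1}$. By Step 3, the answer to the call involves only the vectors $v_i$ with $i\le k$, and it is therefore consistent with all later choices.

After the output $z_{N+1}$ is produced, choose the remaining vectors $v_i$, $i>N$, orthogonal to $z_1,\dots,z_{N+1}$. Then $U^*z_{N+1}\in X_N$, and
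$$\|z_{N+1}-Ux^\dagger\|\ge\|U^*z_{N+1}-x^\dagger\|\ge\operatorname{dist}(x^\dagger,X_N).$$
The lower bounds follow from (16) and the last column of the table. □

## 4 Examples

**Example 4.1** The forward operator may be a differential operator of the same order as the backward one. Let $H=L^2(\mathbb R/\mathbb Z)$ and $Au=-u''$ on $H^2(\mathbb R/\mathbb Z)$. Let $f\in H$ have mean zero, and let $\phi\in C^1(\mathbb R)$ satisfy $0<\inf\phi'\le\sup\phi'\le2$. Put
$$Bu=(1-\phi'(u'))u''-f,\qquad\text{so that}\qquad Su=-(\phi(u'))'-f.$$
The operator $S$ is monotone. For each $h\in H$, convex minimization gives a weak solution of $u+Su=h$, and this solution lies in $H^2$ because $\phi^{-1}$ is Lipschitz. Hence $S$ is maximally monotone. In the same way, zeros of $S$ exist, and they are unique up to an additive constant.

In general $B$ is neither monotone nor locally bounded on $H$. Nevertheless, (D$_\theta$) holds with $\theta=\sup|1-\phi'|\le1$. So Theorem 3.2 applies, and Theorem 3.1 applies if $\sup\phi'<2$. Each backward step is a linear equation with constant coefficients.

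**Example 4.2** Theorem 3.1 fails for $\theta=1$. Regard complex $\ell^2(\mathbb N)$ as a real Hilbert space. Let $F=I$ and
$$(Au)_j=\mathrm i\,ju_j,\qquad(Bu)_j=\mathrm i\,(j+1)u_j\qquad(j\ge1),$$
on their common natural domain. The operators $A$, $B$ and $A+B$ are skew-adjoint, $\Omega=\{0\}$, and $\|Bu\|\le\|Au\|+\|u\|$.

Take any parameters from Remark 3.1 and start (2) at $(j^{-2})_{j\ge1}\in\operatorname{Dom}A$. Step $k$ multiplies the squared modulus of coordinate $j$ by
$$\frac{(1-\lambda_k\alpha_k)^2+\lambda_k^2(j+1)^2}{1+\lambda_k^2j^2}\ge1+\frac{2\lambda_k(\lambda_kj-\alpha_k)}{1+\lambda_k^2j^2}.$$
This factor is at least $1$ while $\lambda_kj\ge1$. For large $j$, it is at least $1+1/(5j)$ whenever $1\le\lambda_kj\le2$, and there are at least $c_1j^{1/p}$ such steps, with $c_1>0$. Hence, at $k=\lfloor j^{1/p}\rfloor$,
$$\|u_k\|^2\ge j^{-4}\exp\big(c_2j^{1/p-1}\big)$$
for some $c_2>0$. Since $p<1$, the iterates are unbounded. Algorithm 3.1 converges on this problem by Theorem 3.2.

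**Example 4.3** For every $\theta>1$, a single affine problem defeats the usual splitting methods, although $B$ is monotone too. Let $H=L^2(\mathbb R)$ and $f(x)=e^{-x}\mathbf 1_{x>0}$. On $H^1(\mathbb R)$ define
$$Au=u',\qquad Bu=u-\theta u'-f.$$
The operators $A$, $B$ and $A+B$ are maximally monotone, the sum is $1$-strongly monotone, and (D$_\theta$) holds. With $\eta=\theta-1$,
$$(J_{\mu A}w)(x)=\frac1\mu\int_{-\infty}^xe^{(y-x)/\mu}w(y)\,dy,\qquad u^\dagger(x)=\frac1\eta\int_x^\infty e^{(x-y)/\eta}f(y)\,dy.$$
The closed subspace $H_+$ of functions vanishing on $(-\infty,0)$ is invariant under $B$ and under every $J_{\mu A}$. However, $u^\dagger(x)=e^{x/\eta}/\theta$ for $x<0$, so
$$\operatorname{dist}(u^\dagger,H_+)=\frac1\theta\sqrt{\frac\eta2}>0.$$
Thus no sequence built from $0$ by linear combinations, evaluations of $B$ and resolvents of $A$ converges to $u^\dagger$, even weakly. This covers (2) and (5) with $F=I$, the forward-backward-forward method, and their relaxed and inertial variants, with any rule for choosing positive step sizes.

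## 5 Conclusion

When $A$ and $A+B$ are maximally monotone and a solution exists, strong convergence of regularized forward-backward splitting does not require continuity or monotonicity of $B$. With backtracking, it suffices that $\|b(u)\|-\|A^0u\|$ be locally bounded above. The coefficient $1$ in front of $\|A^0u\|$ cannot be increased. For strongly monotone sums in infinite dimension, the optimal deterministic rate is $N^{-1/2}$ below this threshold and $N^{-1/3}$ at it, and no uniform convergence is possible above it.

These results concern unrelaxed iterations. They do not cover the relaxation parameters or the continuous-time system of [2], where $A$ and $B$ are evaluated at different points and identity (6) is not available.
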